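# Unbiased Learners: When Can Noiseless Labels Create Exactly Valid Instrumental Variables?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Regressions in the social sciences often include a covariate that was predicted instead of observed. A model is trained on a small labeled sample, and its output stands in for the covariate on a large unlabeled one. The prediction errors then bias the regression. One remedy is to produce several predictions and let them instrument for one another (Yang et al., 2022; Burtch et al., 2023; Canen and Enamorado, 2026).

The asymptotic theory of EnsembleIV (Burtch et al., 2023, Appendix D) rests on two premises. The first is that the label is a deterministic function of the features, $X=f(V)$. The second is that every learner trained on $n$ labels is unbiased given the features, with error variance of order $n^{-\gamma}$ and error covariances of order $n^{-\nu}$. *Do such learners exist?* If they do, copies trained on disjoint data are exactly valid instruments for each other, with no testing data and no transformation.

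The literature on unbiased nonparametric estimation suggests that they do not. Densities cannot be estimated without bias (Rosenblatt, 1956), and singular problems admit no unbiased estimator with finite variance (Liu and Brown, 1993). Under Gaussian noise, reducing the pointwise bias must inflate the variance (Low, 1995; Derumigny and Schmidt-Hieber, 2023). However, the first premise removes the noise. For a function of $d$ features with Hölder smoothness $s$, the usual two-point argument then rules out only $s<d/2$.

In this paper, we answer the question for every $s$ and $d$ when the feature distribution is known. First, exactly unbiased learners always exist. Two randomly labeled points suffice, and with $n$ points an unbiased learner attains the minimax rate $n^{-s/d}$ in mean absolute error. Second, **an unbiased learner with bounded variance exists if and only if $d=1$ and $s>3/2$**. Third, if the researcher chooses which points to label, the condition becomes $s>d/2$. Finally, allowing bias, we determine the exponents $(\gamma,\nu)$ that independently trained copies of a learner can attain, up to the boundary of the region.

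Our construction combines the debiasing of telescoping series (McLeish, 2011; Rhee and Glynn, 2015) with the weights of Horvitz and Thompson (1952). In that work the user chooses what to sample. Here the terms of the series are supplied by accidental clusters in an i.i.d. sample. Close design points have been exploited before in variance estimation (Shen et al., 2020; Dobriban et al., 2026). The closest positive result we know is that of Reiß and Selk (2017), who estimate *integrals* of a boundary curve without bias. Krieg and Sonnleitner (2020) show that i.i.d. points match optimal points in a wide range of noiseless approximation problems. Our thresholds show that this equivalence fails once unbiasedness is required.

## 2 Unbiased Learners: Theory and Algorithm

This section sets up the problem, constructs the learner, and states the main results. Table 1 collects the notation. Proofs are in the appendices.

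**Table 1: Glossary of Notation**

| Notation | Definition |
|---|---|
| $V$, $P$ | Features in $[0,1)^d$ and their distribution |
| $X=f(V)$ | The true covariate |
| $n$, $n_u$ | Numbers of labeled and unlabeled observations |
| $\hat f$, $e=\hat f-f$ | A learner and its prediction error |
| $m=\lceil s\rceil-1$ | The largest integer strictly below $s$ |
| $J=\binom{m+d}{d}$ | Dimension of the space $\mathcal P$ of polynomials of degree at most $m$ |
| $c$, $C$ | Positive constants that do not depend on $n$, $f$ or $v$ |

### 2.1 Unbiased Learners as Instrumental Variables

We assume that $P$ is known and has a density between $1/\Lambda$ and $\Lambda$, where $\Lambda>1$. Knowledge of $P$ idealizes the large unlabeled sample, and Section 3.2 shows that it cannot be dropped. The function $f$ lies in the unit ball $\mathcal F_s$ of the Hölder norm
$$\|f\|_{C^s}=\max_{|\alpha|\le m}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=m}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-m}},\qquad s>0.$$

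A *learner* $\hat f(v)$ is any Borel function of $v$, the labeled data $(V_i,f(V_i))_{i\le n}$, and auxiliary randomness. Under *random labeling*, the $V_i$ are i.i.d. from $P$. Under *designed labeling*, the researcher draws them from any joint distribution before seeing the labels. The worst-case bias and error moments are
$$B=\sup_{f\in\mathcal F_s}\operatorname*{ess\,sup}_v|E\,e(v)|,\qquad R_p=\sup_{f\in\mathcal F_s}\operatorname*{ess\,sup}_v\big(E|e(v)|^p\big)^{1/p}.$$

For a fixed number of learners, we read the regularity conditions of Burtch et al. (2023) as the following bounds, with $\nu\ge\gamma>0$:

- **Condition I:** $E\,e_j(v)=0$.
- **Condition II:** $E\,e_j(v)^2\le Cn^{-\gamma}$.
- **Condition III:** $|E\,e_j(v)e_k(v)|\le Cn^{-\nu}$ for $j\ne k$.

Because $f$ is unknown, we require them for every $f\in\mathcal F_s$ and almost every $v$. Burtch et al. also ask for a "finite" support. In view of their applications, we read this as bounded. With finitely many feature values, Horvitz–Thompson weighting is trivially unbiased.

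Now consider the regression
$$Y=X\beta+\varepsilon,\qquad E[\varepsilon\mid V]=0,\qquad E[\varepsilon^2\mid V]=\sigma^2. \tag{1}$$
Substituting $\hat f_1(V)$ for $X$ produces the error term $\varepsilon-\beta e_1(V)$. If $\hat f_1$ and $\hat f_2$ are independent and satisfy Conditions I and II, conditioning on a new observation $V$ gives
$$\operatorname{Cov}\big(\hat f_2(V),\ \varepsilon-\beta e_1(V)\big)=0.$$
The exclusion condition therefore holds exactly, on average over the training data.

### 2.2 The Telescoping Algorithm

A small example shows why noiseless labels are special. Let $a<b$ be two ordered uniform points on $[0,1]$. For every Hölder continuous $f$,
$$E\left[\frac{f(a)+f(b)}2-\frac{f(b)-f(a)}{2b^2}\right]=f(0).$$
Indeed, put $\bar f(b)=b^{-1}\int_0^bf$. The first fraction has mean $\bar f(1)$, and the second has mean $\int_0^1\bar f'=\bar f(1)-f(0)$. The weight $b^{-2}$ is not integrable, but it multiplies a difference that is small whenever the weight is large. Label noise would destroy this cancellation.

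For the general construction, let $Q_k(v)$ be the dyadic cube of side $h_k=2^{-k}$ that contains $v$. Let $K_k(v,\cdot)$ be the reproducing kernel of $\mathcal P$ in $L^2(P|_{Q_k(v)})$, set to zero outside $Q_k(v)$. Write $\Pi_kf(v)=\int K_k(v,x)f(x)\,dP(x)$.

Fix $J$ interior points of the unit cube at which interpolation from $\mathcal P$ is uniquely solvable. Surround them by disjoint cubes $A_1,\dots,A_J$, so small that interpolation at any choice of one point from each is uniformly bounded. Let $A_j(Q)$ be their rescaled copies in a dyadic cube $Q$.

A *stencil* for $Q$ consists of one labeled point in each $A_j(Q)$, and $g_Q\in\mathcal P$ denotes the interpolant of their labels. A *probe* $U_Q$ is one more labeled point, distributed as $P(\cdot\mid Q)$.

> **Algorithm 1: Telescoping Learner**
>
> **Data:** $n\ge J+1$ randomly labeled points.
>
> 1. Form folds $0,\dots,J$ of size $N=\lfloor n/(J+1)\rfloor$. Let $k_0$ be the largest integer with $2^{k_0d}\le N$. Call the cubes of level $k_0$ *base cubes*.
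> 2. For each dyadic cube $Q$, take the first point of fold $0$ in $Q$ as its probe. Take the first point of fold $j$ in $A_j(Q)$, $1\le j\le J$, as its stencil. Either may fail to exist.
> 3. Let $I^0_Q$ indicate that $Q$ has a probe, and $I_Q$ that it has both a probe and a stencil. Compute $\pi^0_Q=EI^0_Q$ and $\pi_Q=EI_Q$.
> 4. On each base cube, set the pilot $g^0=g_{Q'}$, where $Q'$ is the smallest dyadic cube that contains it and has a stencil. Set $g^0=0$ if there is none.
> 5. For $k\ge k_0$ and $Q=Q_k(v)$, set
> $$S_k(v)=g^0(v)+\frac{I^0_Q}{\pi^0_Q}\,P(Q)\,K_k(v,U_Q)\,(f-g^0)(U_Q),$$
> $$\Delta_k(v)=\frac{I_Q}{\pi_Q}\,P(Q)\,(K_{k+1}-K_k)(v,U_Q)\,(f-g_Q)(U_Q).$$
>
> **Output:** $\hat f=S_{k_0}+\sum_{k\ge k_0}\Delta_k$.

The sum is almost surely finite, because $I_Q=1$ requires two labeled points in $Q$.

**Theorem 1.** *Consider random labeling, and let $1\le p<\infty$.*

*(a) Algorithm 1 satisfies $E\hat f(v)=f(v)$ for every $f\in\mathcal F_s$ and every $v$. If*
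$$1-\frac1p<\frac{s}{d(J+1)},$$
*then $R_p\le Cn^{-s/d}$. Every learner, biased or not, has $R_p\ge cn^{-s/d}$.*

*(b) If*
$$1-\frac1p>\frac{s}{d\,(\max\{s,1\}+1)},$$
*then, for every $n$, every learner with $B=0$ has $R_p=\infty$.*

Running the algorithm with smoothness $\min\{s,1\}$ gives $J=1$, so two labels always suffice for unbiasedness. The two thresholds agree when $s\le1$, where the critical moment is $2d/(2d-s)$. They also agree when $d=1$ and $s$ is an integer, where it is $s+1$.

### 2.3 Unbiased Learners with Bounded Variance

The case relevant to Conditions I–III is $p=2$, and there the answer is complete.

**Theorem 2.** *Consider random labeling.*

*(a) If $d=1$ and $s>3/2$, copies of Algorithm 1 trained on disjoint, equally sized subsamples satisfy Conditions I–III with the optimal exponent $\gamma=2s$ and every $\nu$.*

*(b) In all other cases, including $d=1$ and $s=3/2$, every learner with $B=0$ has $R_2=\infty$, for every $n$.*

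The threshold has a simple interpretation. Three labels fall in an interval of length $h$ with probability of order $h^3$. For $1<s\le2$, their second difference has size $h^s$. After inverse probability weighting, scale $h$ contributes a second moment of order $h^{2s-3}$. Part (b) says that no learner, however nonlinear, improves on the resulting threshold. It also says that no finite smoothness suffices when $d\ge2$.

### 2.4 Enhancing the Learner with Designed Labeling

A researcher can create clusters by deliberately labeling near-duplicates. Suppose $\eta=s-d/2>0$ and $n\ge2(J+1)$. Replace Steps 1 and 2 as follows.

Take the largest $k_0$ with $2(J+1)2^{k_0d}\le n$, and give every base cube a stencil and a probe. Independently in each base cube, draw a depth $j\ge1$ with probability $(2^\eta-1)2^{-\eta j}$. Then choose one subcube of level $k_0+j$ uniformly, and give it a fresh stencil and probe. All points are drawn independently given the chosen cubes.

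**Theorem 3.** *Consider designed labeling. If $s>d/2$, this learner has $B=0$ and $R_2\le Cn^{-s/d}$, which is the minimax rate. If $s\le d/2$, then for every $n$ and every design, every learner with $B=0$ has $R_2=\infty$.*

The positive half adapts the single-term estimator of Rhee and Glynn (2015). The negative half shows that no other scheme does better.

Whenever bounded variance is possible, the untransformed instrument attains the limit of the infeasible regression on the true $X$.

**Corollary 1.** *In the positive case of Theorem 2 or Theorem 3, let $\hat f_1,\hat f_2$ be independent copies of the learner, each using $n$ labels. Let $(V_i,Y_i)_{i\le n_u}$ be an independent i.i.d. sample from (1), with $EX^2>0$. If $n_u\to\infty$ and $n_u=o(n^{1+2s/d})$, then*
$$\hat\beta=\frac{\sum_i\hat f_2(V_i)Y_i}{\sum_i\hat f_2(V_i)\hat f_1(V_i)}\qquad\text{satisfies}\qquad\sqrt{n_u}\,(\hat\beta-\beta)\rightsquigarrow N\!\left(0,\frac{\sigma^2}{EX^2}\right).$$

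The growth condition corresponds to the classical rate $n^{-1/2-s/d}$ of randomized integration (Bakhvalov, 1959).

## 3 Benchmarking and Robustness Studies

### 3.1 Benchmarking with Biased Learners

When Condition I is out of reach, one can still ask for a small error covariance. Independent copies of a learner have $E\,e_j(v)e_k(v)=(E\,e(v))^2$. We therefore call $(\gamma,\nu)$ *attainable* if, under random labeling, some sequence of learners has $R_2^2=O(n^{-\gamma})$ and $B^2=O(n^{-\nu})$. Define
$$\Gamma(\nu)=\frac{2s}d-\frac{\theta}{2s}\Big(\nu-\frac{2s}d\Big)_+,\qquad \theta=\begin{cases}d,&d\ge2,\\ \min\{1,(2-2s)_+\},&d=1.\end{cases}$$

**Theorem 4.** *Let $0<\gamma\le\nu<\infty$. The pair $(\gamma,\nu)$ is attainable if $\gamma<\Gamma(\nu)$, and it is not attainable if $\gamma>\Gamma(\nu)$.*

With two or more features, independent copies of a rate-optimal learner cannot have $\nu>\gamma$. With one feature and $s\ge1$, any polynomial decay of the bias is available at no polynomial cost. The range $1\le s\le3/2$ is thus unusual: the bias can be made extremely small at little cost, but it cannot be made zero with bounded variance.

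### 3.2 Sensitivity Analyses

Each of three changes to the setting removes the positive results.

**Proposition 1.** *Consider random labeling and any $n$.*

*(a) If the labels carry independent $N(0,\sigma_0^2)$ noise with $\sigma_0>0$, then $B=0$ implies $R_2=\infty$.*

*(b) The same holds for noiseless labels if $\mathcal F_s$ is replaced by a class of $\{0,1\}$-valued functions that contains pairs with $P(f\ne f')$ positive and arbitrarily small.*

*(c) No learner that uses a fixed finite number of unlabeled feature vectors is unbiased for all $f\in\mathcal F_s$ and all $P$ with density in $[1/\Lambda,\Lambda]$.*

Part (a) is the classical phenomenon, included for comparison. Part (c) uses the polynomial argument of Bickel and Lehmann (1969).

## 4 Discussion

Conditional unbiasedness is a convenient model for the errors of machine-learned covariates. With noiseless labels and a known feature distribution, it can always be achieved over a Hölder ball. The price is heavy tails. Under random labeling, bounded variance is possible only for one feature and smoothness above $3/2$.

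These results concern the regularity conditions used to analyze EnsembleIV. They do not affect its transformation identity, which needs no unbiasedness. They do imply that a theory valid uniformly over Hölder balls of several features must allow biased learners or change how labels are collected.

Several questions remain open. For $s>1$, we have located the critical moment exactly only when $d=1$ and $s$ is an integer. Theorem 3 does not cover designs that adapt to earlier labels, and Theorem 4 does not classify the boundary $\gamma=\Gamma(\nu)$. Our rate-optimal constructions also use the value of $s$.

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *Journal of Complexity*, 31:502–516, 2015.

Bickel, P. J. and Lehmann, E. L. (1969). Unbiased estimation in convex families. *Annals of Mathematical Statistics*, 40:1523–1535.

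Burtch, G., McFowland III, E., Yang, M., and Adomavicius, G. (2023). EnsembleIV: Creating instrumental variables from ensemble learners for robust statistical inference. arXiv:2303.02820.

Canen, N. and Enamorado, T. (2026). When predictions become regressors: A split-sample correction for biases in downstream inference. arXiv:2608.02909.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51:1510–1533.

Dobriban, E., Mukherjee, R., Robins, J. M., and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685.

Krieg, D. and Sonnleitner, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

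Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics*, 21:1–13.

Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23:824–835.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17:301–315.

Reiß, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23:1022–1055.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics*, 27:832–837.

Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics*, 48:3589–3618.

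Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yang, M., McFowland III, E., Burtch, G., and Adomavicius, G. (2022). Achieving reliable causal inference with data-mined variables: A random forest approach to the measurement error problem. *INFORMS Journal on Data Science*, 1(2).

## Appendix A: Statistical Properties of the Telescoping Learner

Write $\|T\|_p=(E|T|^p)^{1/p}$. Under both labeling schemes, $h_{k_0}\asymp n^{-1/d}$.

**Lemma 1.** *Under either scheme, let $f\in\mathcal F_s$, $k\ge k_0$ and $Q=Q_k(v)$. Then*
$$ES_k=\Pi_kf,\qquad E\Delta_k=\Pi_{k+1}f-\Pi_kf,\qquad|\Pi_kf-f|\le Ch_k^s,$$
$$\|S_k(v)-f(v)\|_p\le Ch_{k_0}^s(\pi_Q^0)^{1/p-1},\qquad\|\Delta_k(v)\|_p\le Ch_k^s\,\pi_Q^{1/p-1}.$$

*Proof.* Equivalence of norms on $\mathcal P$ and the density bounds give $|K_k|\le Ch_k^{-d}$. On $Q$, the function $f$ is within $Ch_k^s$ of a Taylor polynomial in $\mathcal P$. Both $\Pi_k$ and stencil interpolation are uniformly bounded and reproduce $\mathcal P$. Hence $|\Pi_kf-f|$ and $|g_Q-f|$ are at most $Ch_k^s$ on $Q$.

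Given its existence, the stencil and the pilot, the probe has law $P(\cdot\mid Q)$. Integrating over it gives
$$E[S_k\mid g^0]=g^0+\Pi_k(f-g^0)=\Pi_kf.$$
The formula for $E\Delta_k$ follows in the same way, because $\Pi_{k+1}-\Pi_k$ annihilates $g_Q$. The moment bound for $\Delta_k$ follows from $|\Delta_k(v)|\le Ch_k^sI_Q/\pi_Q$.

Let $\delta$ be the supremum of $|f-g^0|$ over the base cube containing $v$. Under designed labeling, $\delta\le Ch_{k_0}^s$. Under random labeling, the ancestor $j$ levels above that cube lacks a stencil with probability at most $J\exp(-c2^{jd})$. If no ancestor has one, then $\delta\le1$. Therefore
$$E\delta^p\le Ch_{k_0}^{sp}\Big(1+\sum_{j\ge0}2^{(j+1)sp}e^{-c2^{jd}}\Big)\le Ch_{k_0}^{sp}. \tag{2}$$
Finally, $|S_k(v)-f(v)|\le\delta(1+CI_Q^0/\pi_Q^0)$, and $I^0_Q$ is independent of $\delta$. ∎

**Upper bounds in Theorems 1–3.** With $p=1$, Lemma 1 shows that the series defining $\hat f(v)$ converges in $L^1$. Hence $E\hat f(v)=\lim_k\Pi_kf(v)=f(v)$.

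Under random labeling, a fold meets a set of probability $a$ with probability $1-(1-a)^N\ge\frac12\min\{1,Na\}$. The folds are independent, so a cube of level $k_0+j$ has
$$\pi_Q^0\ge c2^{-jd},\qquad\pi_Q\ge c2^{-jd(J+1)}. \tag{3}$$
Consequently,
$$\|\Delta_{k_0+j}(v)\|_p\le Cn^{-s/d}\,2^{-j[s-d(J+1)(1-1/p)]}. \tag{4}$$
Summing over $j$ and adding the bound for $S_{k_0}$ proves the upper bound in Theorem 1(a).

For $d=1$ and $p=2$, we have $J=\lceil s\rceil$, and the series converges if $2s>\lceil s\rceil+1$. This holds for every $s>3/2$. Independent unbiased copies have zero error covariance, which gives Theorem 2(a).

Under designed labeling, $\pi_Q\ge c2^{-j(d+\eta)}$ at level $k_0+j$. Thus $\|\Delta_{k_0+j}(v)\|_2\le Cn^{-s/d}2^{-j\eta/2}$, which is summable. ∎

**Attainability in Theorem 4.** Choose $k\ge k_0$ so that $u=2^{k_0-k}\asymp n^{-(\nu-2s/d)_+/(2s)}$. Any learner with mean $\Pi_kf$ then has $B^2=O(n^{-\nu})$. There are four cases.

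*Case $d\ge2$, or $d=1$ and $s\le1/2$.* Use $S_k$. By Lemma 1 and (3), $R_2^2\le Cn^{-2s/d}u^{-d}$.

*Case $d=1$ and $1/2<s\le1$.* Use $S_{k_0}+\sum_{k_0\le j<k}\Delta_j$. By (4) with $J=1$, $R_2\le Cn^{-s}u^{s-1}\log(2/u)$.

*Case $d=1$ and $1<s\le3/2$.* Build the piecewise linear pilot $g^0$ from half of the labels. On the other half, apply the learner of the previous case to the residual $f-g^0$, using $J=1$, the same base level and a zero pilot. Add $g^0$ to the result.

On a base cube, the residual is bounded by $\delta$. By the mean value theorem, its derivative is bounded by $(2\delta+h_{k_0}^s)/h_{k_0}$. Given $g^0$, the proof of Lemma 1 and (3) bound the $L^2$ norm of every term by $C(\delta+h_{k_0}^s)$. They bound the bias by $C(\delta+h_{k_0}^s)2^{k_0-k}$. In this case take $k-k_0=\lceil\nu\log_2n\rceil$. Then (2) gives $B=O(n^{-\nu})$ and $R_2\le Cn^{-s}\log n$.

*Case $d=1$ and $s>3/2$.* Use Theorem 2(a). ∎

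**Proof of Corollary 1.** We first show that, for every fixed $z\in L^2(P)$,
$$E\Big(\int ze\,dP\Big)^2\le Cn^{-1-2s/d}\int z^2\,dP. \tag{5}$$

Fix a level $k$ and put $G_Q=\int_Qz\Delta_k\,dP$ for the cubes of that level. For $Q\ne Q'$, the probes are independent given the stencils and $I_QI_{Q'}=1$. The conditional mean of $G_Q$ is then $EG_Q/\pi_Q$. Hence
$$E[G_QG_{Q'}]=\frac{E[I_QI_{Q'}]}{\pi_Q\pi_{Q'}}\,EG_Q\,EG_{Q'}.$$

The ratio is at most one. Under designed labeling, the two events are independent or disjoint. Under random labeling, the events that one fold meets two disjoint sets of probabilities $a$ and $b$ have covariance $(1-a-b)^N-(1-a)^N(1-b)^N\le0$, and the folds are independent.

Split the cubes into two groups according to the sign of $EG_Q$. Covariances within a group are nonpositive, so
$$\operatorname{Var}\sum_QG_Q\le2\sum_QEG_Q^2\le C\sum_Q\frac{h_k^{2s}}{\pi_Q}P(Q)\int_Qz^2\,dP.$$
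Here $P(Q)\le C/n$, and we showed above that $\sum_kh_k^s\max_Q\pi_Q^{-1/2}\le Cn^{-s/d}$.

The same argument applies to $S_{k_0}$ given the pilot, with $I_Q^0$ and $\delta$ in place of $I_Q$ and $h_k^s$. Its conditional mean does not depend on the pilot, so (2) bounds its variance. Summing standard deviations and using $Ee=0$ proves (5).

Now let $\mathbb P_u$ denote the average over the unlabeled sample. Then
$$\hat\beta-\beta=\frac{\mathbb P_u[X\varepsilon]+\mathbb P_u[e_2\varepsilon]-\beta\,\mathbb P_u[\hat f_2e_1]}{\mathbb P_u[\hat f_1\hat f_2]}.$$
The denominator tends to $EX^2$ in probability, since $R_2\to0$. Also $n_uE(\mathbb P_u[e_2\varepsilon])^2\le\sigma^2R_2^2\to0$. By independence and (5) with $z=\hat f_2$,
$$n_uE(\mathbb P_u[\hat f_2e_1])^2\le E[\hat f_2(V)^2e_1(V)^2]+n_uE\Big(\int\hat f_2e_1\,dP\Big)^2\le Cn^{-2s/d}\Big(1+\frac{n_u}n\Big)\to0.$$
The central limit theorem for $\mathbb P_u[X\varepsilon]$ completes the proof. ∎

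## Appendix B: Lower Bounds

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{|z|\le1/2\}$ and vanishes on $\{|z|\ge1\}$. Throughout, $c_0>0$ is a sufficiently small constant. We use two facts.

First, the rescaling $g\mapsto h^sg((\cdot-v_0)/h)$ does not increase the Hölder norm on $\mathbb R^d$ when $h\le1$. Second,
$$\sup_{|\xi_k|\le1}\Big\|\sum_{k\ge0}\xi_k2^{-ks}\chi(2^k\cdot)\Big\|_{C^s}<\infty. \tag{6}$$
Indeed, derivatives up to order $m$ are summable. For noninteger $s$, the increments of the derivatives of order $m$ are at most $C\sum_k2^{-k(s-m)}\min\{1,2^k|x-y|\}\le C|x-y|^{s-m}$. For integer $s$, the derivatives of order $s$ of the summands are uniformly bounded and are nonzero only on disjoint annuli.

### B.1 The Minimax Rate and Designed Labeling

For any design, $\mu(A)=\sum_i\Pr(V_i\in A)$ is a measure of mass $n$. By the Hardy–Littlewood maximal inequality, some interior point $v_0$ satisfies $\mu\{|v-v_0|<h\}\le Cnh^d$ for all $h>0$.

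Take $h=cn^{-1/d}$. With probability at least $1/2$, the functions $0$ and $c_0h^s\chi((\cdot-v_0)/h)$ produce the same data. Hence $R_p\ge R_1\ge cn^{-s/d}$. This proves the claims of rate optimality in Theorems 1–3.

To finish Theorem 3, suppose that $s\le d/2$, $B=0$ and $R_2<\infty$. Let $\xi_1,\dots,\xi_L$ be independent random signs, and put
$$f_\xi=c_0\sum_{k=1}^L\xi_k2^{-ks}\chi(2^k(\cdot-v_0)).$$
By (6), $f_\xi\in\mathcal F_s$. Choose $v$ within $2^{-L-1}$ of $v_0$ at which the bias and moment bounds hold for all $2^L$ functions. With $T=\hat f(v)$, unbiasedness gives $E[\xi_kT]=c_02^{-ks}$.

Let $H_k$ be the event that some labeled point lies within $2^{-k}$ of $v_0$. Outside $H_k$, the data do not depend on $\xi_k$. Hence $E[\xi_k1_{H_k}T]=c_02^{-ks}$. The design is independent of $\xi$, so the variables $\xi_k1_{H_k}$ are orthogonal. Their squared norms are at most $Cn2^{-kd}$. Bessel's inequality gives
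$$(R_2+1)^2\ge ET^2\ge\frac cn\sum_{k=1}^L2^{k(d-2s)}\ge\frac{cL}n.$$
Letting $L\to\infty$ gives a contradiction. ∎

### B.2 A Masking Inequality

From here on, labeling is random. We compare two mixtures, as in the method of fuzzy hypotheses (Tsybakov, 2009). A perturbation is hidden by a random background function that can imitate it *at the labeled points only*.

Let $1<p<\infty$ and $r=p/(p-1)$. For probability measures with densities $\mu,\mu'$ relative to a common measure, set
$$\mathcal H_r(\mu,\mu')=\Big(\int|\mu^{1/r}-\mu'^{1/r}|^r\Big)^{1/r}.$$
This is a metric bounded by $2$. Its $r$-th power is an $f$-divergence, so it cannot increase under measurable maps. The inequality $|x-y|\le r|x^{1/r}-y^{1/r}|(x^{1/p}+y^{1/p})$ and Hölder's inequality give
$$|E_\mu T-E_{\mu'}T|\le r\,\mathcal H_r(\mu,\mu')\big(\|T\|_{L^p(\mu)}+\|T\|_{L^p(\mu')}\big). \tag{7}$$

**Lemma 2.** *Let $(b_a)$ be a countable family of functions. Suppose that, whenever all $|\xi_a|\le1$, the series $f_\xi=\sum_a\xi_ab_a$ converges absolutely at every point and $\|f_\xi\|_{C^s}\le1/2$. Let $\|\phi\|_{C^s}\le1/2$, and put $A=\|\phi\|_\infty+\sup_\xi\|f_\xi\|_\infty$.*

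*Let $\kappa\in[0,\infty]$ be a measurable function of the design. Suppose that, whenever $\kappa<\infty$, there are finitely supported coefficients $w$ with $\|w\|_{\ell^1}\le\kappa$ and*
$$\sum_aw_ab_a(V_i)=\phi(V_i),\qquad i=1,\dots,n.$$
*Then every learner with $R_p<\infty$ satisfies*
$$\|\phi\|_\infty\le2B+C(R_p+A)\big(E\min\{1,\kappa^r\}\big)^{1/r}.$$
*For $p=2$, it suffices that $w\in\ell^2$ and $\|w\|_{\ell^2}\le\kappa$.*

*Proof.* Draw the $\xi_a$ independently with density proportional to $(1-x^2)_+^r$. Its $r$-th root has a derivative in $L^r$, so shifting one coordinate by $w_a$ moves the law by at most $C|w_a|$ in $\mathcal H_r$. By the triangle inequality, the laws of $\xi$ and $\xi+w$ are within $C\|w\|_{\ell^1}$. For $r=2$, subadditivity of squared Hellinger distance over products gives $C\|w\|_{\ell^2}$.

Let $\mu$ and $\mu'$ be the laws of the data under the random functions $f_\xi$ and $f_\xi+\phi$. Given the design, the labels of $f_\xi+\phi$ equal those of $f_{\xi+w}$. The two conditional laws are thus images of $\xi$ and $\xi+w$ under the same map. The design and the auxiliary randomness have the same law in both mixtures. Therefore $\mathcal H_r(\mu,\mu')^r\le CE\min\{1,\kappa^r\}$.

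By Fubini's theorem, for almost every $v$, the bias and moment bounds hold almost surely under both priors. For such $v$, the statistic $T=\hat f(v)$ satisfies $|E_{\mu'}T-E_\mu T|\ge|\phi(v)|-2B$. Both of its $L^p$ norms are at most $R_p+A$. Apply (7) and the continuity of $\phi$. ∎

### B.3 Masking a Narrow Bump

**Lemma 3.** *Put $\ell=n^{-1/d}$ and $\tau=d+\min\{sr,\ d\max\{s,1\}\}$. For all $\epsilon>0$ and $0<u\le1/4$, every learner with $R_p<\infty$ satisfies*
$$c_0(u\ell)^s\le2B+C_\epsilon(R_p+\ell^s)\,u^{\tau/r-\epsilon}.$$

*Proof.* Let $v_0$ be the center of the cube. Write $z=(v-v_0)/\ell$, and let $z_i$ be the rescaled design points. Each has density at most $\Lambda/n$. Take $\phi=c_0(u\ell)^s\chi(z/u)$. We apply Lemma 2 to one of two families, each with $A\le C\ell^s$.

*Case $s\le1$.* Take $b_k=c_0(2^{-k}\ell)^s\chi(2^kz)$ for $k\ge0$, which is admissible by (6). If no $|z_i|$ is below $u$, take $\kappa=0$. Otherwise, let $\rho$ be the minimum of $1$ and all the $|z_i|$ except the smallest.

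If $\rho<4u$, take $\kappa=\infty$. If $\rho\ge4u$, choose $k$ with $\rho/2<2^{-k}\le\rho$. Then $\chi(2^kz)$ equals one at the nearest point and zero at all others. A multiple of $b_k$ therefore interpolates $\phi$, and we may take $\kappa=(2u/\rho)^s$. In all cases,
$$\min\{1,\kappa^r\}\le C\sum_i1_{\{|z_i|<u\}}\Big[u^{sr}+\sum_{j\ne i}1_{\{|z_j|<1\}}\min\{1,u/|z_j|\}^{sr}\Big].$$
The expectation is at most $Cu^{d+\min\{sr,d\}}\log(1/u)$, as required.

*Case $s>1$.* Take $b_\alpha=c_0\ell^s\chi(z)(z/2)^\alpha$ over all multi-indices $\alpha$. This family is admissible because $\sum_\alpha(1+|\alpha|)^{m+1}2^{-|\alpha|}<\infty$. The function
$$\chi(z)\sum_{i:|z_i|<u}\phi(V_i)\prod_{j\ne i:\,|z_j|<1}\frac{\langle z-z_j,\ z_i-z_j\rangle}{|z_i-z_j|^2}$$
agrees with $\phi$ at every design point.

The $\ell^1$ norm of the coefficients of a polynomial in the basis $(z/2)^\alpha$ is submultiplicative. Each linear factor above has norm at most $C/|z_i-z_j|$. The number of summands is at most $2$ raised to the number of factors. We may therefore take $\kappa$ so that, for $0<t<\min\{r,d\}$,
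$$\min\{1,\kappa^r\}\le\kappa^t\le u^{st}\sum_{i:|z_i|<u}\ \prod_{j\ne i:\,|z_j|<1}\Big(\frac{2C}{|z_i-z_j|}\Big)^t.$$

Given $z_i$, each $j\ne i$ contributes an independent factor, equal to one if $|z_j|\ge1$. Its mean is at most $1+C_t/n$ because $t<d$. Also $\sum_i\Pr(|z_i|<u)\le Cu^d$. The expectation is thus at most $C_tu^{d+st}$. Take $t$ close to $\min\{r,d\}$. ∎

**Proof of Theorem 1(b).** The hypothesis is equivalent to $\tau/r>s$. If $B=0$ and $R_p<\infty$, Lemma 3 with small $\epsilon$ fails as $u\to0$. ∎

**Non-attainability in Theorem 4.** Section B.1 gives $\gamma\le2s/d$. This suffices if $\theta=0$ or $\nu\le2s/d$. Otherwise take $p=r=2$, so that $\tau=2s+\theta$. Put $u=n^{-a}$ with $0<a<(\nu-2s/d)/(2s)$. Then $B=o((u\ell)^s)$, and Lemma 3 gives
$$R_2+\ell^s\ge c\,\ell^su^{-\theta/2+\epsilon}$$
for large $n$. Hence $\gamma\le2s/d-a(\theta-2\epsilon)$ whenever $2\epsilon<\theta$. Let $\epsilon\to0$ and let $a$ increase to its upper limit. ∎

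### B.4 Proof of Theorem 2(b)

For $d\ge2$, Theorem 1(b) applies with $p=2$. For $d=1$ and $s\le3/2$, the class $\mathcal F_s$ contains a multiple of $\mathcal F_{3/2}$. After rescaling the learner, it suffices to treat $s=3/2$. We may assume $n\ge3$, since extra labels can be ignored.

*The background.* Let the family $(b_a)$ consist of $c_0$, $c_0v$, and $c_0\int_0^v(v-x)\psi(x)\,dx$, where $\psi$ ranges over the Haar basis of $L^2[0,1]$. Haar level $k$ contributes to $f_\xi'$ a function bounded by $c_02^{-k/2}$, with Lipschitz constant $c_02^{k/2}$. Since
$$\sum_k\min\{2^{-k/2},\,2^{k/2}|x-y|\}\le C|x-y|^{1/2},$$
the family is admissible. By Parseval's identity, any $g$ in the Sobolev space $H^2[0,1]$ has an expansion in this family with
$$c_0^2\|w\|_{\ell^2}^2=g(0)^2+g'(0)^2+\int_0^1g''^2.$$

*The interpolant.* Let $\phi$ be smooth on $\mathbb R$. Order the design as $t_1<\dots<t_n$. Write $l_i=t_{i+1}-t_i$ for the gaps and $y_i=(\phi(t_{i+1})-\phi(t_i))/l_i$ for the secant slopes.

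At each interior knot, prescribe the secant slope of the shorter adjacent gap. At $t_1$ and $t_n$, prescribe $y_1$ and $y_{n-1}$. Let $g$ be the cubic Hermite interpolant of $\phi$ with these slopes, extended linearly outside $[t_1,t_n]$.

Suppose the end slopes on a gap of length $l$ differ from its secant slope by $a$ and $b$. That gap contributes $4(a^2+ab+b^2)/l\le6(a^2+b^2)/l$ to $\int g''^2$. At each knot, a discrepancy arises only on the longer gap. Hence
$$\int_0^1g''^2\le6\sum_{i=2}^{n-1}\frac{(y_i-y_{i-1})^2}{\max\{l_{i-1},l_i\}}\le24\sum_{i=2}^{n-1}\frac{y_{i-1}^2+y_i^2}{t_{i+1}-t_{i-1}}.$$
Also $g(0)^2+g'(0)^2\le2\phi(t_1)^2+3y_1^2$.

Bound these expressions by the corresponding sums over all points, pairs and triples of the sample, and take expectations. For a pair at distance $x$, integrating the reciprocal span of the triple over its third point gives at most $C\log(1/x)$. With $\kappa=\|w\|_{\ell^2}$, we obtain $E\kappa^2\le C_n\mathcal E(\phi)$, where $C_n$ does not depend on $\phi$ and
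$$\mathcal E(\phi)=\int_{\mathbb R}\phi^2+\int_0^1\!\!\int_{\mathbb R}\frac{(\phi(v+x)-\phi(v))^2}{x^2}\,\log\frac ex\;dv\,dx.$$

*The perturbation.* For $|\zeta|\ge e$,
$$1+\int_0^1\min\{4x^{-2},\zeta^2\}\log\frac ex\,dx\le C|\zeta|\log|\zeta|.$$
For large $L$, define the smooth function
$$\phi_L(v)=\frac1{\log\log L}\int_e^L\frac{\cos(\zeta(v-1/2))}{\zeta\log\zeta}\,d\zeta.$$
Then $\phi_L(1/2)=1$, and Plancherel's theorem gives
$$\mathcal E(\phi_L)\le\frac C{(\log\log L)^2}\int_e^L\frac{\zeta\log\zeta}{(\zeta\log\zeta)^2}\,d\zeta=\frac C{\log\log L}.$$

Suppose $B=0$ and $R_2<\infty$. Apply Lemma 2 to $\phi=t\phi_L$, with $t>0$ small enough that $\|\phi\|_{C^{3/2}}\le1/2$. Dividing by $t$ gives
$$1\le\frac{C_n(R_2+1)}{\sqrt{\log\log L}}.$$
Letting $L\to\infty$ gives a contradiction. ∎

### B.5 Proof of Proposition 1

For (a) and (b), suppose $B=0$ and $R_2<\infty$.

(a) Compare $0$ with $\phi=c_0h^s\chi((\cdot-v_0)/h)$. The laws of the data satisfy $\mathcal H_2^2\le n\int\phi^2dP/(4\sigma_0^2)$. Inequality (7) gives $h^s\le C_n(R_2+1)h^{s+d/2}$, which fails as $h\to0$.

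(b) The data under $f$ and $f'$ coincide unless a design point falls in $\{f\ne f'\}$. Hence $\mathcal H_2^2\le2nP(f\ne f')$. At almost every $v$ in that set, (7) gives $1\le4(R_2+1)\sqrt{2nP(f\ne f')}$. This fails for sufficiently close pairs.

(c) Let $\phi\in\mathcal F_s$ be nonzero and supported in a small ball. Let $P_0$ be uniform on the cube, let $P_1$ be uniform on the complement of the ball, and put $P_t=(1-t)P_0+tP_1$.

Suppose the learner is unbiased for all admissible $f$ and $P$. Fix $f\in\{0,\phi\}$. Since $P_1\le CP_0$, for almost every $v$ the mean of $\hat f(v)$ under $P_t$ exists for all $t\in[0,1]$ and is a polynomial in $t$. For almost every $v$, it equals $f(v)$ at all small rational $t\ge0$, and hence also at $t=1$.

Under $P_1$, however, the two functions generate the same data. Thus $\phi=0$ almost everywhere, a contradiction. ∎
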